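# Misspecified Likelihoods in Location-Scale Noise Models: Fisher Information vs. Conditional Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood (ML) cause-effect inference in location-scale noise models scores both directions with an assumed noise distribution, called the prior. In experiments, some wrong priors cost little, while others make ML far worse than a coin flip. We ask which property of the noise separates these outcomes. For weak mechanisms we show that it is the Fisher information. We derive the leading term of the score gap for general priors, including the Gaussian and the Laplace. If the noise has infinite Fisher information, as uniform and exponential noise do, ML selects the anti-causal direction for every weak mechanism outside a proper linear subspace. If the information is finite, one explicit index decides whether ML can fail at leading order. When cause and noise share a distribution, the Cramér–Rao inequality then shows that every misspecification produces failures. Misleading conditional variances are neither necessary nor sufficient for failure. On larger graphs the leading term is a sum over edges, and ML can reverse all of them.

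## 1 Introduction

Observational data can reveal which of two variables is the cause only if the generating process is restricted. A widely used restriction is the location-scale noise model (LSNM)

$$Y := f(X)+g(X)\,Z,\qquad g>0, \tag{1}$$

where the noise $Z$ is independent of the cause $X$. We call $(f,g)$ the mechanism. ML methods fit (1) in both directions under a prior for the noise and return the better fit [2, 3].

The evidence on wrong priors is mixed. Khemakhem et al. [2] found a Laplace prior reliable for Gaussian and Student noise. Sun and Schulte [1] tested uniform, exponential, continuous Bernoulli and beta(0.5, 0.5) noise, and found ML below chance in 86% of their settings. They attribute the failures to a prior that is dissimilar to the noise, combined with *misleading conditional variances* (CVs), meaning that the CV is larger in the causal direction.

This leaves a question: **given a prior, for which noise distributions is ML occasionally wrong, and for which is it almost always wrong?** We answer it for weak mechanisms, where $f$ and $\log g$ vary little. Similarity to the prior turns out to be the wrong criterion. Gaussian noise truncated at 100 standard deviations defeats a Gaussian prior on almost every weak mechanism.

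Our contributions are the following:

- We derive the leading term of the population score gap, as a difference of two explicit quadratic forms in the mechanism.
- We show that ML fails on almost every weak mechanism exactly when the noise has infinite Fisher information. The four distributions above that defeated ML have infinite information. The two that did not have finite information.
- We compute the worst case over mechanisms. Among other consequences, Gaussian ML is never wrong if and only if both cause and noise are Gaussian.
- We show that misleading CVs and ML failure have a common source, and that either occurs without the other.
- We extend the expansion to directed acyclic graphs (DAGs).

Sections 2 and 3 give related works and preliminaries. Section 4 derives the score gap, and Section 5 maximizes over mechanisms. Section 6 treats CVs, and Section 7 treats graphs. The longer proofs are in the appendix.

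## 2 Related works

*Noise Misspecification.* The closest theory is by Schultheiss and Bühlmann [4]. For a Gaussian prior and linear data, they prove that with flexible regression every causal order scores at least as well as the true one, and typically better. For nonlinear data they give examples on both sides. Sun and Schulte [1] relate the likelihood to the CV by a monotonicity argument, which does not determine the sign of the gap. We obtain that sign for general priors and nonlinear, heteroscedastic mechanisms, in the weak regime. Klippert and Marx [5] reduce misspecification with a skew-normal noise family. Shah et al. [6] study non-Gaussian losses in linear models with a known noise density.

*Low-Noise Analysis.* Daniušis et al. [7] and Blöbaum et al. [8] analyze nearly deterministic relations, which is the opposite limit. One step of our Corollary 5.2 uses their change-of-variables idea.

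*Weak Signals.* Fisher information governs the mutual information of a channel with weak input [9]. Our two likelihood gains are instead instances of predictive $\mathcal V$-information [10], which is not symmetric. We use Huber's variational form of Fisher information [11] and Godambe's form of the Cramér–Rao argument [12].

## 3 Preliminaries

### 3.1 Problem definition: population maximum likelihood

A *prior* is a positive continuous density $q$ on $\mathbb R$ that is $C^1$ outside a finite set. For a location $\eta_1$ and log-scale $\eta_2$, define

$$\ell_\eta(u)=\eta_2-\log q\big((u-\eta_1)e^{-\eta_2}\big),\qquad D_\eta=\ell_0-\ell_\eta .$$

Let $C(V\mid W)=\inf_{\eta(\cdot)}\mathbb E\,\ell_{\eta(W)}(V)$, over measurable functions for which the expectation is defined. Let $C(V)$ be the infimum over constants. The causal model has log-likelihood $-C(X)-C(Y\mid X)$, and the anti-causal model is symmetric. The score gap is their difference:

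$$\Delta=G_\to-G_\leftarrow,\qquad G_\to=C(Y)-C(Y\mid X),\qquad G_\leftarrow=C(X)-C(X\mid Y).$$

This is the population form of the CAREFL score [2]. ML is *right* if $\Delta>0$ and *wrong* if $\Delta<0$. It is *never wrong* if $\Delta\ge0$ for all mechanisms with $C(Y)$ and $\mathbb E|\log g(X)|$ finite. Standardizing the data does not change $\Delta$.

Write $\eta\ominus\theta=((\eta_1-\theta_1)e^{-\theta_2},\,\eta_2-\theta_2)$. Then

$$\ell_\eta(\theta_1+e^{\theta_2}z)=\ell_{\eta\ominus\theta}(z)+\theta_2, \tag{2}$$

so $C(Y\mid X)=C(Z)+\mathbb E\log g(X)$.

### 3.2 Regular distributions

A variable $U$ is *regular* if, after an increasing affine change, it has a density $p$ with these properties:

- **(R1)** $\mathbb E|\log q(U)|$ and $\mathrm{KL}(p\|q)$ are finite.
- **(R2)** The excess risk $R_U(\eta)=-\mathbb E D_\eta(U)$ is bounded below by a positive constant outside each neighborhood of $0$. Also $R_U(\eta)=\frac12\eta^\top H_U\eta+o(|\eta|^2)$ with $H_U$ positive definite.
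- **(R3)** On a fixed neighborhood of $0$, the map $\eta\mapsto\ell_\eta(U)$ is Lipschitz with a constant $\Lambda(U)\in L^2$.

Throughout, causes and noises are regular and normalized in this way. We call $U$ *correctly specified* if $p=q$. With $\psi=-q'/q$, the gradient of $D_\eta(u)$ at $\eta=0$ is

$$\Psi(u)=\big(\psi(u),\ u\psi(u)-1\big).$$

This vector is never zero. We write $\tilde\Psi(U)=H_U^{-1/2}\Psi(U)$. The two standard cases are as follows.

- *Gaussian prior.* Every density with finite entropy and fourth moment is regular. It is normalized to mean 0 and variance 1. Here $\Psi=(u,u^2-1)$ and $H=\mathrm{diag}(1,2)$.
- *Laplace prior.* Every density with finite entropy and variance that is positive and continuous at its median is regular. It is normalized to median 0 and $\mathbb E|U|=1$. Here $\Psi=(\operatorname{sgn}u,|u|-1)$ and $H=\mathrm{diag}(2p(0),1)$.

The proofs allow different priors for $X$ and $Y$, provided each variable keeps its prior in both directions.

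### 3.3 Fisher information

For $v\in\mathbb R^2$, define

$$\mathcal I_U(v)=\sup_{\phi\in C_c^\infty}\Big\{2\,\mathbb E[(v_1+v_2U)\phi'(U)]-\mathbb E\,\phi(U)^2\Big\}\in[0,\infty]. \tag{3}$$

This is the squared norm on $L^2(p)$ of a functional that is linear in $v$. Hence $\{v:\mathcal I_U(v)<\infty\}$ is a linear subspace. We say $U$ has *finite information* if this subspace is $\mathbb R^2$, and *infinite information* otherwise.

By [11, Theorem 4.2], $\mathcal I_U(1,0)$ is finite if and only if $p$ is absolutely continuous with $p'/p\in L^2(p)$. Integration by parts then shows that finite information gives

$$\mathcal I_U(v)=\mathbb E\,(v\cdot S(U))^2,\qquad S(u)=\big(-p'/p,\ -up'/p-1\big)\in L^2(p).$$

A density with a jump or a pole therefore has infinite information.

## 4 The score gap for weak mechanisms

Fix a bounded continuous function $\theta=(a,b):\mathbb R\to\mathbb R^2$. We study the mechanisms

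$$Y_t:=t\,a(X)+e^{t\,b(X)}Z,\qquad t\downarrow0,$$

and write $\Delta_t$ for their score gap. Define a forward form and a backward form:

$$F(\theta)=\mathbb E\big[(\theta(X)-\mathbb E\theta(X))^\top H_Z\,(\theta(X)-\mathbb E\theta(X))\big],$$

$$B(\theta)=\mathcal I_Z(c_1)+\mathcal I_Z(c_2),\qquad c_k=\mathbb E\big[\tilde\Psi_k(X)\,\theta(X)\big]\in\mathbb R^2 .$$

**Theorem 4.1.** *(a) For every regular noise, $G_\to\le\frac{t^2}{2}F(\theta)+o(t^2)$ and $\liminf t^{-2}G_\leftarrow\ge\frac12B(\theta)$.*

*(b) If the noise has finite information, then*

$$\Delta_t=\frac{t^2}{2}\big(F(\theta)-B(\theta)\big)+o(t^2).$$

The proofs are in Appendices B and D.

The causal fit sees the noise only through the curvature $H_Z$ of the prior's loss. The anti-causal fit may use any function of $Y$ as a predictor, so it exploits the full Fisher information of the true noise. For example, with a Gaussian prior and $b=0$, ML is wrong for all small $t$ if

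$$\mathcal I_Z(1,0)\Big[\mathrm{Cov}(a(X),X)^2+\tfrac12\mathrm{Cov}(a(X),X^2)^2\Big]>\mathbb V[a(X)].$$

For noise of finite information, the reverse strict inequality makes ML right for all small $t$.

**Theorem 4.2.** *(a) If the noise has infinite information, then $\Delta_t/t^2\to-\infty$ for every $\theta$ outside a proper closed linear subspace of the bounded continuous functions.*

*(b) Suppose the noise density vanishes on one side of $z_0$. Suppose it is asymptotic to $p_0|z-z_0|^{\gamma-1}$ on the other side, with $p_0>0$ and $0<\gamma<2$. Put $u=a+z_0b$. Unless $\mathbb E[\Psi(X)\mid u(X)]=0$ almost surely,*

$$\limsup_{t\downarrow0}\Delta_t/t^\gamma<0 .$$

The proof is in Appendix C. Since $\Psi$ is never zero, part (b) covers every strictly monotone $u$. Uniform, exponential and continuous Bernoulli noise have $\gamma=1$, and beta(0.5, 0.5) noise has $\gamma=1/2$. For these distributions the wrong direction wins by a margin of larger order than the entire causal gain.

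**Corollary 4.3.** *Let $X$ take values in a compact interval. Draw $\theta$ from a Gaussian measure with full support on the continuous $\mathbb R^2$-valued functions on that interval. If the noise has infinite information, then almost surely ML is wrong for all small $t$. If it has finite information, then with positive probability ML is right for all small $t$.*

*Proof.* A proper closed subspace lies in the kernel of a nonzero continuous functional. Under full support this functional is a nondegenerate Gaussian variable, so the subspace is null. This gives the first claim.

With finite information, $F-B$ is continuous in $\theta$. Some nonzero combination $\zeta$ of $\tanh,\tanh^2,\tanh^3$ satisfies the two equations $\mathbb E[\Psi(X)\zeta(X)]=0$. Then $\theta=(\zeta,0)$ has $B=0<F$. So $\{F>B\}$ is open and nonempty. ∎

## 5 Which misspecifications are harmless

Define two indices of a regular variable:

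$$\kappa(U)=\sup_{v\ne0}\frac{\mathcal I_U(v)}{v^\top H_Uv},\qquad \lambda(U)=\max_{|e|=1}\mathbb E\,(e\cdot\tilde\Psi(U))^2 .$$

Note that $0<\lambda<\infty$, and that $\kappa=\infty$ exactly when the information is infinite.

**Theorem 5.1.** *(a) $\sup\{B(\theta)/F(\theta):F(\theta)>0\}=\kappa(Z)\lambda(X)$. The supremum can be restricted to smooth $\theta$.*

*(b) $\kappa(U)\lambda(U)\ge1$, with equality if and only if $U$ is correctly specified.*

*Proof.* (a) For centered $\zeta\in L^2$, the Cauchy–Schwarz inequality gives $|\mathbb E[\tilde\Psi\zeta]|^2\le\lambda\,\mathbb E\zeta^2$. Apply this to both coordinates of $H_Z^{1/2}(\theta-\mathbb E\theta)$, and use $\mathbb E\Psi=0$ (Lemma A.1). When $\kappa<\infty$ this yields

$$B\le\kappa\sum_kc_k^\top H_Zc_k\le\kappa\lambda F .$$

Conversely, $\theta=v\zeta$ with scalar $\zeta$ gives

$$\frac BF=\frac{\mathcal I_Z(v)}{v^\top H_Zv}\cdot\frac{|\mathbb E[\tilde\Psi(X)\zeta(X)]|^2}{\mathbb V[\zeta(X)]}.$$

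Let $\zeta\in C_c^\infty$ approach $e\cdot\tilde\Psi$ in $L^2$, where $e$ attains $\lambda$. The second factor tends to $\lambda$. Now maximize over $v$.

(b) We may assume finite information. Lemma A.3 gives $\mathbb E[\Psi S^\top]=H_U$. With $\tilde S=H_U^{-1/2}S$, every unit vector $e$ satisfies

$$1=\big(\mathbb E[(e\cdot\tilde\Psi)(e\cdot\tilde S)]\big)^2\le\mathbb E(e\cdot\tilde\Psi)^2\;\mathbb E(e\cdot\tilde S)^2\le\lambda\kappa .$$

If $\lambda\kappa=1$, equality holds for every $e$, so $\Psi=\lambda S$ almost surely. Since $\Psi_2-u\Psi_1=-1=S_2-uS_1$, we get $\lambda=1$. Hence $p'/p=q'/q$ almost everywhere on $\{p>0\}$, and $p/q$ is constant on each component of this open set. As $p$ is continuous and $q$ is positive, no component has a finite endpoint. Therefore $p=q$.

Conversely, $p=q$ gives $S=\Psi\in L^2$, so both indices equal 1. ∎

If $\kappa(Z)\lambda(X)>1$, some smooth mechanism makes ML wrong for all small $t$. If $\kappa(Z)\lambda(X)<1$, every mechanism with $F>0$ makes ML right for all small $t$. Table 1 lists some values.

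**Table 1:** The indices $(\kappa,\lambda)$, computed from Section 3.2.

| Distribution | Gaussian prior | Laplace prior |
|---|---|---|
| Gaussian | $(1,\ 1)$ | $(2,\ \pi/2)$ |
| Laplace | $(2,\ 5/2)$ | $(1,\ 1)$ |
| Student $t_5$ | $(5/4,\ 4)$ | $(5/4,\ 9\pi^2/64)$ |
| Uniform | $(\infty,\ 1)$ | $(\infty,\ 2)$ |

Products below 1 do occur. Under a Laplace prior, the cause $0.9\,\mathrm{Unif}[-1,1]+0.1\,\mathrm{Unif}[-0.01,0.01]$ has $\lambda\approx0.48$. With Gaussian noise, ML is then right on every nonconstant weak mechanism, although both distributions are misspecified. The next result shows that such an advantage never survives exchanging the two distributions.

**Corollary 5.2.** *(a) Take two regular distributions that are not both correctly specified. For at least one of the two ways of assigning them to cause and noise, some smooth mechanism makes ML wrong for all small $t$.*

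*(b) If cause and noise have the same distribution, ML is never wrong if and only if that distribution is correctly specified.*

*(c) With a Gaussian prior, ML is never wrong if and only if both cause and noise are Gaussian.*

The proof is in Appendix E. Parts (b) and (c) concern mechanisms of every strength.

Sun and Schulte [1] propose learning the prior as a remedy. Suppose each of the four terms in $\Delta$ is also minimized over a class $\mathcal Q$ of priors, and call the resulting gap $\Delta^{\mathcal Q}$.

**Corollary 5.3.** *Suppose the best priors in $\mathcal Q$ for $X$ and for $Z$ exist, and that $X$ and $Z$ are regular for them. Then $\Delta^{\mathcal Q}\le\Delta$, where $\Delta$ uses these two priors for $X$ and $Y$. In particular, Theorem 4.2 holds for $\Delta^{\mathcal Q}$. If cause and noise have the same distribution, the learned score is never wrong if and only if $\mathcal Q$ contains that distribution up to location and scale.*

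*Proof.* By (2), the two priors already attain the best causal score over $\mathcal Q$. Optimizing over $\mathcal Q$ can only improve the anti-causal score, which proves the inequality. The last claim follows from Corollary 5.2(b), and from Gibbs' inequality when the causal fit is exact. ∎

Independence testing has no such failure at the population level. By (2) and (R2), the causal fit returns exactly $Z$ as its residual, whichever prior is used.

## 6 Misleading conditional variances

Let $\overline{\mathbb V}[Y|X]=\mathbb E\,\mathbb V[Y|X]/\mathbb V[Y]$. CVs are misleading if $\overline{\mathbb V}[Y|X]>\overline{\mathbb V}[X|Y]$.

**Proposition 6.1.** *Use the Gaussian prior.*

*(a) If the noise has infinite information, then CVs are misleading for all small $t$, for every $\theta$ outside a proper closed subspace.*

*(b) Let $X$ and $Z$ be uniform on $[-\sqrt3,\sqrt3]$, and let $Y=tX^2+Z$. CVs strictly favor the causal direction, yet ML is wrong for all small $t$.*

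*(c) Let $X$ be Gaussian, and let $Z$ be Student with more than four degrees of freedom. Let $Y=g(X)Z$, with $g$ strictly increasing and $\log g$ bounded. CVs are misleading and the noise is misspecified, yet ML is right for every such $g$.*

The proof is in Appendix F. By part (a) and Theorem 4.2, infinite information produces both misleading CVs and ML failure, which is consistent with the association reported in [1]. Parts (b) and (c) show that neither implies the other, even under misspecification.

## 7 Extension to multivariate settings

Consider a DAG with independent regular noises $Z_j$ and equations

$$X_j:=t\,a_j+e^{t\,b_j}Z_j,\qquad \theta_j=(a_j,b_j)=\sum_{i\in\mathrm{pa}(j)}\theta_{ij}(X_i),$$

where each $\theta_{ij}$ is bounded and continuous. An order $\pi$ of the nodes has score $L_\pi=-\sum_iC(X_i\mid X_{P_i})$, where $P_i$ is the set of predecessors of $i$. Let $F_{ij}$ and $B_{ij}$ be the forms of Section 4 for cause $Z_i$, noise $Z_j$ and mechanism $\theta_{ij}$.

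**Theorem 7.1.** *Suppose every non-root noise has finite information, and let $\pi_0$ be a topological order of the DAG. Then every order $\pi$ satisfies*

$$L_{\pi_0}-L_\pi=\frac{t^2}{2}\sum_{i\to j\ \text{reversed by}\ \pi}(F_{ij}-B_{ij})+o(t^2).$$

The proof is in Appendix D.

**Corollary 7.2.** *(a) Let all noises share a misspecified distribution of finite information. Fix any acyclic orientation of the skeleton. There are smooth mechanisms for which, for all small $t$, every ML order induces that orientation.*

*(b) Use the Gaussian prior. Let the model be linear, with nonzero coefficients $t\beta_{ij}$ and bounded noises of finite information. For all small $t$, every ML order reverses every edge.*

*Proof.* (a) On the edges to be reversed, choose $B_{ij}>F_{ij}$ by Theorem 5.1. On the others, choose $F_{ij}>B_{ij}$ as in Corollary 4.3. The sum in Theorem 7.1 is then minimized exactly by the orders that induce the target orientation.

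(b) All variables are bounded for $t\le1$, so the linear maps can be truncated without changing the model. We have $F_{ij}=\beta_{ij}^2$ and $B_{ij}\ge\beta_{ij}^2\,\mathcal I_{Z_j}(1,0)$. A non-Gaussian variable of unit variance has $\mathcal I(1,0)>1$, by the Cramér–Rao inequality. So every term of the sum is negative. ∎

In [4], wrong orders are shown to beat the true one in linear models. Part (b) identifies the winners when the coefficients are small.

## 8 Limitations

All results are population statements, and we report no experiments. The threshold for "small $t$" depends on the mechanism. The simulations in [1] use mechanisms of fixed strength, so our theorems agree with their accuracies only qualitatively. We do not cover priors that vanish somewhere, or methods such as [5] that use different families for the marginal and the conditional terms.

## 9 Conclusion and future work

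For weak mechanisms, the Fisher information of the noise determines how misspecified ML fails. Infinite information makes it wrong almost always. Finite information gives an explicit criterion, whose worst case is the index $\kappa(Z)\lambda(X)$.

Two questions remain open. Under a Laplace prior with a Laplace cause, is there a misspecified noise for which ML is never wrong at any strength? Theorem 5.1 shows that it would need $\kappa(Z)\le1$. And which order does ML select on a graph whose noises have infinite information?

## Appendix A: Auxiliary lemmas

In this appendix $U$ is regular with density $p$, and we drop the subscript $U$.

**Lemma A.1.** *We have $K_0:=\sup_\eta\mathbb E(D_\eta)_+<\infty$. Also $\|D_\eta-\eta\cdot\Psi\|_{L^2(p)}=o(|\eta|)$ and $\mathbb E\Psi=0$.*

*Proof.* Let $q_\eta=e^{-\ell_\eta}$, which is a density. Then $(D_\eta)_+\le q_\eta/p+(\log(p/q))_+$. The first term has mean at most 1, and the second is integrable by (R1).

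For almost every $u$, the map $\eta\mapsto D_\eta(u)$ is $C^1$ near 0. So (R3) and dominated convergence give the $L^2$ expansion. Comparing its mean with (R2) gives $\mathbb E\Psi=0$. ∎

**Lemma A.2.** *For each $\varepsilon>0$ there are $\delta,k_0,K>0$ with the following property. Let $\omega\ge0$ be a bounded measurable function and $c\ge0$ a constant. Put $\rho=\|\omega-c\|_\infty$ and $\Phi(\xi)=\mathbb E[\omega(U)^2D_\xi(U)]$. Then*

$$\Big|\Phi(\xi)+\tfrac12c^2\xi^\top H\xi-2c\,\xi\cdot\mathbb E[(\omega-c)\Psi]\Big|\le\varepsilon(c^2|\xi|^2+\rho^2)\qquad\text{for }|\xi|\le\delta, \tag{4}$$

$$\Phi(\xi)\le K\rho^2-k_0c^2\qquad\text{for }|\xi|\ge\delta/4. \tag{5}$$

*Proof.* For small $\xi$, expand

$$\Phi=-c^2R(\xi)+2c\,\mathbb E[(\omega-c)D_\xi]+\mathbb E[(\omega-c)^2D_\xi].$$

Choose $\delta$ so that, for $|\xi|\le\delta$,

$$|R(\xi)-\tfrac12\xi^\top H\xi|\le\tfrac\varepsilon2|\xi|^2,\qquad \mathbb E|D_\xi-\xi\cdot\Psi|\le\tfrac\varepsilon2|\xi|,\qquad \mathbb E|D_\xi|\le\tfrac\varepsilon2 .$$

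Then (4) follows from $2c|\xi|\rho\le c^2|\xi|^2+\rho^2$.

By (R2), choose $k_0$ with $R(\xi)\ge4k_0$ for $|\xi|\ge\delta/4$. Choose $0<\varepsilon_0\le1/6$ with $6\varepsilon_0K_0\le k_0$. If $\rho\le\varepsilon_0c$, then $|\omega^2-c^2|\le3\varepsilon_0c^2$. Splitting $D_\xi$ into its positive and negative parts gives

$$\Phi\le c^2\big[-(1-3\varepsilon_0)R(\xi)+6\varepsilon_0K_0\big]\le-k_0c^2 .$$

Otherwise $c<\rho/\varepsilon_0$, and $\Phi+k_0c^2\le K_0(c+\rho)^2+k_0c^2\le K\rho^2$ for a suitable $K$. ∎

**Lemma A.3.** *Let $U$ have finite information. Put $s=\sqrt p$ and $s_\theta(y)=e^{-\theta_2/2}s((y-\theta_1)e^{-\theta_2})$.*

*(i) There is $M\in L^2(dy)$ with $|s_\theta-s|\le|\theta|M$ for all $|\theta|\le1/4$.*

*(ii) For almost every $y$, $s_\theta(y)-s(y)=\frac12s(y)\,\theta\cdot S(y)+o(|\theta|)$, where $sS=0$ on $\{s=0\}$.*

*(iii) $\mathbb ES=0$ and $\mathbb E[\Psi S^\top]=H$.*

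*Proof.* Finite information implies that $s$ is locally absolutely continuous with $(1+|y|)s'\in L^2(dy)$. Let $M_0$ be the Hardy–Littlewood maximal function of $(1+|y|)s'$. It lies in $L^2(dy)$ by the maximal theorem.

The point $y'=(y-\theta_1)e^{-\theta_2}$ is within $r=2|\theta|(1+|y|)$ of $y$. On $[y-r,y+r]$ we have $1+|z|\ge(1+|y|)/2$. Therefore

$$|s(y')-s(y)|\le\frac{2}{1+|y|}\cdot2r\,M_0(y)=8|\theta|M_0(y).$$

This gives (i) with $M=16M_0+s$. Part (ii) is the chain rule at points where $s$ is differentiable. At such a point, $s=0$ forces $s'=0$.

By (i) and (ii), $(s_{tv}-s)/t\to\frac12(v\cdot S)s$ in $L^2(dy)$. Differentiating $\int s_{tv}^2=1$ gives $\mathbb ES=0$.

Fix $v,w\in\mathbb R^2$. By (2), $D_{tw}s_{tv}$ is the image of $(D_{tw\ominus tv}-D_{0\ominus tv})s$ under the location-scale isometry of $L^2(dy)$ that maps $s$ to $s_{tv}$. These isometries converge strongly to the identity. By Lemma A.1, both $D_{tw}s_{tv}/t$ and $D_{tw}s/t$ therefore converge in $L^2$ to $(w\cdot\Psi)s$. It follows that

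$$t^{-2}\int D_{tw}\,(s_{tv}+s)(s_{tv}-s)\to\mathbb E[(w\cdot\Psi)(v\cdot S)].$$

The left side also equals $t^{-2}[R(0\ominus tv)-R(tw\ominus tv)+R(tw)]$, which tends to $w^\top Hv$ by (R2). ∎

## Appendix B: Proof for Theorem 4.1(a)

Use the constant $\eta=t\,\mathbb E\theta(X)$ in $C(Y_t)$. By (2) and (R2),

$$G_\to\le\mathbb E\,R_Z\big(t\,\mathbb E\theta(X)\ominus t\theta(X)\big)=\tfrac{t^2}{2}F(\theta)+o(t^2).$$

For the backward gain, take $\varphi\in C_c^\infty(\mathbb R,\mathbb R^2)$ and use the fit $\eta=t\varphi$. Then $G_\leftarrow\ge\mathbb E D_{t\varphi(Y_t)}(X)$. We compare this with the same expression at $Z$. By independence and (R2),

$$\mathbb E D_{t\varphi(Z)}(X)=-\tfrac{t^2}{2}\,\mathbb E[\varphi(Z)^\top H_X\varphi(Z)]+o(t^2).$$

Since $\theta$ is bounded and $\varphi$ has compact support, $|\varphi(Y_t)-\varphi(Z)|\le Kt$. So $t^{-2}[D_{t\varphi(Y_t)}(X)-D_{t\varphi(Z)}(X)]$ is bounded by $K\Lambda(X)$. The map $\eta\mapsto D_\eta(X)$ is almost surely $C^1$ near 0, so this quotient converges almost surely to

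$$(a(X)+b(X)Z)\,\Psi(X)\cdot\varphi'(Z).$$

Write $\varphi=H_X^{-1/2}(\phi_1,\phi_2)$. Dominated convergence gives

$$\liminf t^{-2}G_\leftarrow\ge\frac12\sum_{k=1}^2\Big\{2\,\mathbb E[(c_{k1}+c_{k2}Z)\phi_k'(Z)]-\mathbb E\,\phi_k(Z)^2\Big\}.$$

By (3), the supremum over $\phi_1,\phi_2$ is $\frac12B(\theta)$. ∎

## Appendix C: Proof for Theorem 4.2

(a) The set $V=\{v:\mathcal I_Z(v)<\infty\}$ is a proper subspace of $\mathbb R^2$. The mechanisms with $c_1,c_2\in V$ form a closed linear subspace. This subspace omits $\theta=v\zeta$ whenever $v\notin V$ and $\mathbb E[\Psi(X)\zeta(X)]\ne0$, so it is proper. Outside it $B=\infty$, and Theorem 4.1(a) applies.

(b) Suppose the density $p$ of $Z$ vanishes to the left of $z_0$. The other case is symmetric. Take a continuous, compactly supported $\varphi:\mathbb R\to\mathbb R^2$. For small fixed $\varepsilon>0$, use the fit $\eta(y)=\varepsilon\varphi((y-z_0)/t)$.

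Substitute $Z=z_0+tr$ with $r>0$. Then

$$(Y_t-z_0)/t=a+z_0(e^{tb}-1)/t+e^{tb}r\ \to\ u(X)+r .$$

Only a fixed bounded range of $r$ contributes. On that range, $t^{1-\gamma}p(z_0+tr)$ tends to $p_0r^{\gamma-1}$ and is eventually at most twice this limit. By (R3) and dominated convergence,

$$\liminf t^{-\gamma}G_\leftarrow\ge p_0\,\mathbb E\int_0^\infty D_{\varepsilon\varphi(u(X)+r)}(X)\,r^{\gamma-1}dr=\varepsilon p_0\int\varphi(y)\cdot m(y)\,dy+o(\varepsilon),$$

where $m(y)=\mathbb E[\Psi(X)(y-u(X))^{\gamma-1}\mathbf 1\{y>u(X)\}]$.

For $\tau>0$, Fubini's theorem gives

$$\int e^{-\tau y}m(y)\,dy=\Gamma(\gamma)\,\tau^{-\gamma}\,\mathbb E[\Psi(X)e^{-\tau u(X)}].$$

If $m$ vanished almost everywhere, uniqueness of Laplace transforms would give $\mathbb E[\Psi(X)\mid u(X)]=0$, which is excluded. So some $\varphi$ has $\int\varphi\cdot m>0$, and the lower bound is positive for small $\varepsilon$. Finally, $G_\to=O(t^2)=o(t^\gamma)$. ∎

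## Appendix D: Proof for Theorems 7.1 and 4.1(b)

Theorem 4.1(b) is the two-node case of Theorem 7.1.

Fix a node $i$ and a set $P\not\ni i$, and write $H=H_{Z_i}$. By (2),

$$C(X_i\mid X_P)=C(Z_i)+t\,\mathbb Eb_i-A_t,\qquad A_t=\sup_{\eta(\cdot)}\mathbb E\,D_{\eta(X_P)\ominus t\theta_i}(Z_i).$$

Only $A_t$ depends on $P$. We prove that

$$\lim_{t\downarrow0}\frac{A_t}{t^2}=\frac12\sum_{j\in\mathrm{ch}(i)\cap P}B_{ij}-\frac12\sum_{k\in\mathrm{pa}(i)\setminus P}F_{ki}. \tag{6}$$

Summing (6) over the nodes proves the theorem. Indeed, a reversed edge contributes $B_{ij}/2$ at its tail and $-F_{ij}/2$ at its head, and other edges contribute nothing.

**Step 1: the joint density.** Let $x$ collect the coordinates other than $i$. The density of $(Z_i,X_{-i})$ is $p_i(z)\,\omega_{t,x}(z)^2$, where

$$\omega_{t,x}(z)=\prod_{j\ne i}s_{j,t\theta_j}(x_j).$$

Here each $\theta_j$ is evaluated with $x_i=ta_i+e^{tb_i}z$, and $\theta_i$ depends on $x$ only. Put

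$$c(x)=\prod_{j\ne i}s_j(x_j),\qquad \rho_t(x)=\|\omega_{t,x}-c(x)\|_\infty .$$

Then $c^2$ is the density of $Z_{-i}$. The factors of root nodes do not change with $t$, and Lemma A.3 applies to the other factors. We need three facts.

First, telescoping the product gives $\rho_t\le tM_*$ for small $t$. Here $M_*\in L^2(dx)$ is a constant multiple of $\prod_{j\ne i}(s_j+M_j)$, with $M_j=0$ for roots.

Second, for all constants $K_1,k_1>0$,

$$\int(K_1\rho_t^2-k_1c^2)_+\,dx=o(t^2). \tag{7}$$

To see this, divide the integrand by $t^2$, so that it is dominated by $K_1M_*^2$. Where $c>0$ and $M_*<\infty$, it is eventually zero. At almost every point with $c=0$, one factor of $\omega_{t,x}$ is $o(t)$ uniformly in $z$ by Lemma A.3(ii), and the others are bounded. So $\rho_t=o(t)$ there.

Third, for almost every $x$ and every $z$, continuity of the mechanisms gives

$$\frac{\omega_{t,x}(z)-c(x)}{t}\to\frac{c(x)}{2}\sum_{j\ne i}\theta_j\cdot S_j(x_j),$$

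with $\theta_j$ now evaluated at $x_i=z$ and with root terms omitted. The quotient is bounded by $M_*(x)$. Using dominated convergence and $\mathbb E\Psi(Z_i)=0$, we get

$$\frac2t\,\mathbb E\big[(\omega_{t,x}(Z_i)-c(x))\Psi(Z_i)\big]\to c(x)\mu(x)\quad\text{in }L^2(dx), \tag{8}$$

where

$$\mu(x)=\sum_{j\in\mathrm{ch}(i)}\mathbb E[\Psi(Z_i)\theta_{ij}(Z_i)^\top]\,S_j(x_j).$$

**Step 2: large fits do not help.** Fix $\varepsilon>0$. Let $\Phi_x$ be the function of Lemma A.2 for $\omega_{t,x}$ and $c(x)$. Then

$$A_t=\sup_\eta\int\Phi_x\big(\eta(x_P)\ominus t\theta_i\big)\,dx .$$

For small $t$, wherever $|\eta(x_P)|>\delta/2$, inequality (5) bounds the integrand above by $K\rho_t^2-k_0c^2$. If we reset $\eta$ to 0 there, (4) bounds the new integrand below by $-K'(t^2c^2+\rho_t^2)$. By (7), the reset lowers the integral by at most $o(t^2)$, uniformly in $\eta$. We may therefore assume $|\eta|\le\delta/2$.

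**Step 3: the quadratic limit.** Write $\eta=t\varphi$ and $\zeta=\varphi(x_P)-\theta_i$. Then

$$\eta\ominus t\theta_i=t\,\mathrm{diag}(e^{-tb_i},1)\,\zeta,$$

which has norm at most $\delta$ for small $t$. The diagonal matrix tends uniformly to the identity. Define

$$Q(\varphi)=\int\big(-\tfrac12\zeta^\top H\zeta+\zeta\cdot\mu\big)\,c^2\,dx .$$

Combine (4), (8), the bound $\rho_t\le tM_*$ and the Cauchy–Schwarz inequality. For all small $t$, uniformly in $\varphi$,

$$\Big|t^{-2}\int\Phi_x(\eta\ominus t\theta_i)\,dx-Q(\varphi)\Big|\le K''\varepsilon\Big(1+\int|\zeta|^2c^2\,dx\Big),$$

with $K''$ independent of $\varepsilon$.

The form $Q$ is strongly concave on $L^2(c^2dx)$, since $H$ is positive definite. Every bounded $\varphi$ is admissible for small $t$, and such functions are dense. Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ gives $A_t/t^2\to\sup_\varphi Q(\varphi)$.

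**Step 4: maximization.** With $|v|_H^2=v^\top Hv$ and expectations under the law of $Z_{-i}$,

$$Q(\varphi)=\tfrac12\mathbb E|H^{-1}\mu|_H^2-\tfrac12\mathbb E\big|\varphi(Z_P)-\theta_i-H^{-1}\mu\big|_H^2 .$$

The vector $\theta_i+H^{-1}\mu$ is a sum of independent terms, one for each parent and each child of $i$. The term of a parent $k$ has $H$-variance $F_{ki}$. The term of a child $j$ is centered and has $H$-variance $B_{ij}$.

The best $\varphi$ is the conditional mean given $Z_P$. It leaves exactly the variances of the terms outside $P$. Since $\mathbb E|H^{-1}\mu|_H^2=\sum_{j\in\mathrm{ch}(i)}B_{ij}$, we obtain (6). ∎

## Appendix E: Proof for Corollary 5.2

(a) Call the two variables $U$ and $V$. The indices of the two assignments have product $\kappa(U)\lambda(U)\cdot\kappa(V)\lambda(V)$, which exceeds 1 by Theorem 5.1(b). So one of the indices exceeds 1. Apply Theorems 5.1(a) and 4.1(a).

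(b) If both distributions are correctly specified, the causal model contains the true joint density. Gibbs' inequality then gives $\Delta\ge0$. The converse is part (a).

(c) Sufficiency is again Gibbs' inequality. Under the Gaussian prior, $\lambda(X)\ge\mathbb EX^2=1$. If $Z$ is not Gaussian, then $\kappa(Z)\ge\mathcal I_Z(1,0)>1$, so ML is wrong for some weak mechanism.

Now suppose $X$ is not Gaussian. Then some $\phi\in C_c^\infty$ has $\mathbb E[X\phi(X)-\phi'(X)]<0$, since otherwise its density would solve $p'=-xp$ weakly. For small $\varepsilon>0$, the map $f(x)=x+\varepsilon\phi(x)$ has derivative bounded above and away from zero, and

$$J:=\tfrac12\log\mathbb V[f(X)]-\mathbb E\log f'(X)=\varepsilon\,\mathbb E[X\phi(X)-\phi'(X)]+O(\varepsilon^2)<0 .$$

Take $Y=f(X)+\sigma Z$, and put $h=f^{-1}$. In the anti-causal direction, use location $h(Y)$ and scale $\sigma h'(Y)$. The residual is bounded by a constant times $|Z|$ and tends to $-Z$ as $\sigma\downarrow0$. By dominated convergence,

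$$G_\leftarrow\ge-\log\sigma+\mathbb E\log f'(X)+o(1),\qquad G_\to=-\log\sigma+\tfrac12\log\mathbb V[f(X)]+o(1).$$

Hence $\limsup_{\sigma\downarrow0}\Delta\le J<0$. ∎

## Appendix F: Proof for Proposition 6.1

(a) Since $\mathbb EZ=0$, we have $1-\overline{\mathbb V}[Y_t|X]=O(t^2)$. For $\phi\in C_c^\infty$, predicting $X$ by $t\phi(Y_t)$ gives

$$1-\overline{\mathbb V}[X|Y_t]\ge2t\,\mathbb E\big[X(\phi(Y_t)-\phi(Z))\big]-t^2\,\mathbb E\,\phi(Y_t)^2 .$$

Divide by $t^2$, take the limit as in Appendix B, and maximize over $\phi$. This gives

$$\liminf t^{-2}\big(1-\overline{\mathbb V}[X|Y_t]\big)\ge\mathcal I_Z\big(\mathbb E[X\theta(X)]\big).$$

The right side is infinite outside a proper closed subspace, as in Appendix C.

(b) Symmetry gives $\mathbb E[X|Y]=0$, so $\overline{\mathbb V}[X|Y]=1>\overline{\mathbb V}[Y|X]$. On the other hand, $c_2=(\mathbb V[X^2]/\sqrt2,\,0)$ is nonzero and $\mathcal I_Z(1,0)=\infty$. Hence $B=\infty$, and Theorem 4.1(a) applies.

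(c) We have $\mathbb E[Y|X]=0$, while $\mathrm{Cov}(X,|Y|)=\mathbb E|Z|\,\mathrm{Cov}(X,g(X))>0$. So $\overline{\mathbb V}[Y|X]=1>\overline{\mathbb V}[X|Y]$.

Write $Z=WN$, where $N$ is standard Gaussian, $W>0$, and $X,W,N$ are independent. Put $Y'=g(X)N$, so that $Y=WY'$. As $X$ is Gaussian, $C(X)$ equals its entropy. Gibbs' inequality and data processing then bound $G_\leftarrow$ by mutual information:

$$G_\leftarrow\le\mathrm{MI}(X;Y)\le\mathrm{MI}(X;Y').$$

The variable $Y'$ has kurtosis above 3, so its entropy is strictly below that of a Gaussian with the same variance. Therefore

$$\mathrm{MI}(X;Y')<\tfrac12\log\mathbb E\,g(X)^2-\mathbb E\log g(X)=G_\to ,$$

and $\Delta>0$. ∎
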